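\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Mp}{\mathcal M^+}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\WFR}{\mathrm{WFR}}
\newcommand{\hH}{\hat H}
\newcommand{\hP}{\hat\Phi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Optimal maps and polytopal geodesics in\\ path constrained unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path constrained unbalanced optimal transport, introduced by Bauer, Charon, Needham and Nishino, minimizes the Wasserstein--Fisher--Rao energy over paths of measures with finitely many moments prescribed at all times. We prove a Brenier--McCann theorem for this problem on closed Riemannian manifolds. For any smooth time-independent constraint, a density with full support is joined to every admissible measure by a unique geodesic. This geodesic is induced by a map and stays absolutely continuous before the final time. The same holds for feasible time-dependent constraints in the interior of the moment cone. We also show that the geodesic equations, previously derived formally, are necessary, and that the smooth Monge formulation has the same value as the dynamical one. We then turn to the example behind the model, area measures of convex bodies. At the scale of the square root normal field metric, every geodesic between two polytopes consists of polytopes, apart from finitely many times at which it degenerates. Degeneration is impossible in the plane and does occur in dimension three.
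\end{abstract}

\section{Introduction}

\paragraph{Background:}
Much of optimal transport rests on the theorem of Brenier and McCann \cite{Bre91,McC01}: the quadratic problem with an absolutely continuous source has one solution, and that solution is a map. The Wasserstein--Fisher--Rao (WFR) or Hellinger--Kantorovich distance \cite{CPSV,KMV,LMS18} allows mass to be created and destroyed, and it has a corresponding theory of unique geodesics, potentials and maps \cite{LMS16,LMS23,GGV}. Bauer, Charon, Needham and Nishino \cite{BCNN} added affine constraints that must hold along the entire path, and proved that minimizers exist.

\paragraph{Central Goal:}
We want to know what these minimizers are. Three questions are left open in \cite{BCNN}. Geodesic equations are derived formally in its Section 3.2 and are later shown to be sufficient for optimality. Are they necessary? A Monge formulation is proposed in its Section 3.3. Is it equivalent to the dynamical one? Finally, its Section 5 uses the model to compare convex bodies. What do geodesics between convex bodies look like?

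\paragraph{Motivation:}
A path constraint couples all the particles at every instant, through a multiplier which is itself unknown. There is therefore no given cost function to which the classical theory applies. Moreover, the constraint set can have singular points, and a minimizer need not avoid them.

The cases with explicit geodesics avoid these difficulties by a rescaling to the unconstrained problem. They are the mean and variance constraint of Carlen and Gangbo \cite{CG} and the unit mass constraint of Laschos and Mielke \cite{LM}. Covariance constraints in balanced transport are studied in \cite{BEHMS}. Chaintron and Lacker \cite{CL} prove existence and duality for general linear constraints in Wasserstein space, and they point to the regularity of multipliers as the obstacle to working with the geodesics. For spaces of couplings, multipliers are obtained as distributions in \cite{ChP}. The unbalanced model has been extended to inequality constraints and equipped with an algorithm in \cite{NBNC}. We know of no earlier uniqueness or optimal map theorem for a general class of path constraints.

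Comparing convex shapes by constrained transport of their area measures goes back to Charon and Pierron \cite{CP}. Without the constraint, the WFR distance between area measures is closely tied to the square root normal field and square root velocity distances \cite{BHK,CI}. Its geodesics, however, generally violate the closure condition, and so do not interpolate between shapes.

\paragraph{Mathematical Model:}
Let $M$ be a closed connected Riemannian manifold, let $\delta>0$, let $H:[0,1]\times M\to\R^d$ be smooth and let $F:[0,1]\to\R^d$ be continuous. Given $\rho_0,\rho_1$ in the set $\Mp(M)$ of finite positive measures, consider the energy
\begin{equation}\label{eq:energy}
D(\mu)=\frac12\int_0^1\!\!\int_M\Big(\Big|\frac{d\omega}{d\rho}\Big|^2+\delta^2\Big|\frac{d\zeta}{d\rho}\Big|^2\Big)d\rho_t\,dt,\qquad \mu=(\rho,\omega,\zeta),
\end{equation}
which is infinite unless $\omega,\zeta\ll\rho$. The admissible set $\mathcal{CE}_{H,F}(\rho_0,\rho_1)$ consists of the distributional solutions of $\partial_t\rho+\nabla\cdot\omega=\zeta$ from $\rho_0$ to $\rho_1$ such that
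\[
\int_M H(t,x)\,d\rho_t(x)=F(t)\qquad\text{for a.e. }t.
\]
The infimum of $D$ over this set is $\WFR^{H,F}_\delta(\rho_0,\rho_1)^2$, and a minimizer is called a \emph{minimal energy path}. We will use the following hypotheses.
\begin{itemize}
\item[(A1)] There is an admissible path of finite energy. For $0<t<1$, the point $F(t)$ is interior to the moment cone $\{\int H(t,\cdot)\,d\sigma:\sigma\in\Mp(M)\}$. The functions $H_1(0,\cdot),\dots,H_d(0,\cdot)$ are linearly independent in $L^2(\rho_0)$.
\item[(A2)] Every point of $M$ is at distance less than $\pi\delta$ from $\supp\rho_0$.
\end{itemize}
These are conditions on the data, and nothing is assumed about the minimizer. Suppose that the constraint is time-independent, that both endpoints satisfy it, and that $\supp\rho_0=M$. Then both hypotheses hold once redundant constraints are deleted.

\paragraph{Main Contributions:}
Our central result is the following.

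\begin{theorem*}[Optimal maps; Theorem \ref{thm:map}]
Assume (A1), (A2) and $\rho_0\ll\vol$. Then there is exactly one minimal energy path. It has the form $\rho_t=(\varphi_t)_*(f_t^2\rho_0)$, where the trajectories $t\mapsto(\varphi_t(x),f_t(x))$ realize the minimal energy. For $t<1$, the map $\varphi_t$ is essentially injective and $\rho_t\ll\vol$.
\end{theorem*}

The target may be singular. Theorem \ref{thm:monge} complements this result: for smooth positive densities, the Monge formulation of \cite{BCNN}, which allows only diffeomorphisms, has the same value as the dynamical problem. The proof of Theorem \ref{thm:map} relies on the necessity of the geodesic equations.

\begin{theorem*}[Geodesic equations; Theorem \ref{thm:geo}]
Under (A1), all minimal energy paths satisfy the geodesic equations with a common multiplier $g\in L^2_{\rm loc}([0,1);\R^d)$. If $F$ is smooth, then $g$ is smooth at all interior times at which the Gram matrix of the constraints is invertible.
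\end{theorem*}

For area measures, $M=S^{n-1}$ and the constraint is $\int x\,d\rho=0$. The multiplier bends the trajectories, so a facet could in principle spread into a curved piece of boundary and then reassemble. We rule this out for $\delta=1/2$, the scale of the square root normal field metric.

\begin{theorem*}[Polytopes; Theorem \ref{thm:poly}]
Let $\delta=1/2$. For every geodesic between the area measures of two polytopes in $\R^n$, there is an integer $N$ such that $\rho_t$ consists of exactly $N$ atoms for $0<t<1$. With finitely many exceptions, and with none if $n=2$, $\rho_t$ is the area measure of a polytope with $N$ facets.
\end{theorem*}

The exceptions are real. Example \ref{ex:tetra} gives two tetrahedra whose only geodesic leaves the set of area measures of convex bodies.

Two of our tools are classical. Obtaining a multiplier as a subgradient of a value function follows the construction of the pressure for incompressible fluids \cite{Bre93,AF}. The use of calibrated curves comes from Mather theory and its application to transport \cite{BB,FF}. The remaining steps exploit the freedom to create and destroy mass. It turns (A1) into a constraint qualification, and it identifies the potential with a radial momentum. It also bounds the velocities of all particles, which for polytopes improves the bound on the multiplier enough to make the action convex.

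\paragraph{Future Directions:}
Our results do not cover domains with boundary or barrier constraints; for the latter, (A1) fails. We do not address smoothness of the optimal map. We also do not know whether Theorem \ref{thm:poly} holds for $\delta\ne1/2$.

\section{Preliminaries}

Dividing the metric of $M$ and the energy by $4\delta^2$ reduces the problem to $\delta=1/2$ and turns the distance $\pi\delta$ into $\pi/2$. The multiplier and the potential below are then also divided by $4\delta^2$. \emph{From now on $\delta=1/2$}, except in formulas and statements which display $\delta$.

\subsection{The cone over $M$}
Let $\Cone$ be $M\times[0,\infty)$ with $M\times\{0\}$ collapsed to an apex $o$, and with metric $dr^2+r^2dx^2$. We write $q=(x,r)$, and $sq=(x,sr)$ for its dilation by $s\ge0$. A function $h$ on $M$ lifts to $\hat h(q)=r^2h(x)$. Away from $o$ we have
\begin{equation}\label{eq:growth}
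|\hH|\lesssim r^2,\qquad|\nabla\hH|\lesssim r,\qquad|\nabla^2\hH|\lesssim1,
\end{equation}
and the same bounds hold for $\partial_t\hH$. A \emph{curve} is an absolutely continuous map $q:[a,b]\to\Cone$ with
\[
K_a^b(q):=\frac12\int_a^b|\dot q|^2dt=\frac12\int_a^b(\dot r^2+r^2|\dot x|^2)\,dt<\infty .
\]
Constants hidden in $\lesssim$ never depend on the curve.

\subsection{Dynamical plans}
A \emph{plan} on $[a,b]$ is a finite Borel measure $P$ on curves with $\int(K_a^b+\sup r^2)\,dP<\infty$. It induces the solution
\[
\rho_t=x(t)_*(r(t)^2P),\qquad\omega_t=x(t)_*(r^2\dot x\,P),\qquad\zeta_t=x(t)_*(2r\dot r\,P)
\]
of the continuity equation. By Jensen's inequality, its energy is at most $\int K_a^b\,dP$. The converse is the superposition principle.

\begin{proposition}[{\cite[Section 8]{LMS18}}]\label{prop:super}
Let $\mu$ be a finite energy solution of the continuity equation from $\rho_0$ to $\rho_1$. Then $t\mapsto\rho_t$ has a weakly continuous representative with these endpoints. Moreover, there is a plan $P$ with $\rho_t=x(t)_*(r(t)^2P)$ for all $t$ and $\int K_0^1\,dP\le D(\mu)$.
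\end{proposition}

The cited statement is Euclidean. It transfers to $M$ by an isometric embedding, since almost every curve of $P$ then lies in the cone over $M$. The embedding also gives a minimal energy path whenever a finite energy one exists. Indeed, apply the existence theorem of \cite[Section 4.1]{BCNN} in a ball containing $M$, with the additional constraint $\int\dist(x,M)\,d\rho_t=0$, and lift the minimizer to a plan.

A plan is \emph{optimal} if it induces an admissible path and $\int K_0^1\,dP$ equals the minimal energy. For fixed $\rho$, the energy is strictly convex in $(\omega,\zeta)$. Hence every minimal energy path is induced by an optimal plan.

We record two further consequences of Proposition \ref{prop:super}. First, along a finite energy path, $t\mapsto\int H\,d\rho_t$ belongs to $H^1(0,1)$. Second, the energy remains finite, for suitable $\omega$ and $\zeta$, if $\rho_t$ is multiplied by
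\begin{equation}\label{eq:ops}
\chi(t)^2\ \text{ with $\chi$ smooth},\qquad\text{or}\qquad 1+c(t)\cdot H(t,x)\ \text{ with } c\in H^1,\ |c||H|\le\tfrac12 .
\end{equation}
To see this, dilate each curve by the square root of the factor and use \eqref{eq:growth}.

\section{Necessity of the geodesic equations}

Given $g\in L^2_{\rm loc}([0,1);\R^d)$, define the Lagrangian and the action of a curve by
\[
L=\frac12|\dot q|^2+g(t)\cdot\frac{d}{dt}\hH(t,q(t)),\qquad A_a^b(q)=\int_a^bL\,dt .
\]
Both are $2$-homogeneous under dilation. For $[a,b]\subset[0,T]$ with $T<1$ fixed, \eqref{eq:growth} gives
\begin{equation}\label{eq:basic}
|A_a^b(q)-K_a^b(q)|\lesssim R\,\big(\|\dot q\|_{L^2(a,b)}+R\big),\qquad R=\sup_{[a,b]}r .
\end{equation}
As in \cite{BCNN}, the Gram matrix $G_{\rho_t}$ has entries $\int(\nabla H_i\cdot\nabla H_j+\delta^{-2}H_iH_j)\,d\rho_t$.

\begin{theorem}[Geodesic equations]\label{thm:geo}
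Assume (A1). There is $g\in L^2_{\rm loc}([0,1);\R^d)$ with the following property, in which $\bar\Phi=g\cdot H$. For every minimal energy path there is a locally bounded function $\Phi$ on $(0,1)\times M$, differentiable $\rho$-almost everywhere, such that
\begin{gather}
\omega=\nabla(\Phi-\bar\Phi)\,\rho,\qquad\zeta=\delta^{-2}(\Phi-\bar\Phi)\,\rho,\label{eq:geo1}\\
\partial_t\Phi+\frac12|\nabla(\Phi-\bar\Phi)|^2+\frac1{2\delta^2}(\Phi-\bar\Phi)^2=g\cdot\partial_tH\qquad\rho\text{-a.e.}\label{eq:geo2}
\end{gather}
The function $\Phi$ is everywhere a subsolution of \eqref{eq:geo2}, in the integrated sense \eqref{eq:dom}. If $F$ is smooth, then $g$ is smooth on the open set of $t\in(0,1)$ where $G_{\rho_t}$ is invertible.
\end{theorem}

For time-independent constraints, these are the equations of \cite[Section 3.2]{BCNN}. We assume (A1) for the rest of this section.

\subsection{Existence of the multiplier}

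\begin{lemma}\label{lem:mult}
There is $g\in L^2_{\rm loc}([0,1);\R^d)$ with the following property. Let $P$ be an optimal plan, let $0<T<1$, and let $P'$ be any plan on $[0,T]$ inducing the same measures as $P$ at times $0$ and $T$. Then
\[
\int A_0^T\,dP'\ge\int A_0^T\,dP .
\]
\end{lemma}

\begin{proof}
Write $\Gamma(t,\sigma)=\int H(t,\cdot)H(t,\cdot)^\top d\sigma$ and fix $T<1$. We first construct an admissible finite energy path $\tilde\rho$ such that $\Gamma(t,\tilde\rho_t)$ is invertible on $[0,T]$. Averages of such paths are again admissible and of finite energy. By compactness, it therefore suffices to achieve invertibility at one prescribed time $t_0\in[0,T]$.

Let $\rho$ be any admissible finite energy path. It works for $t_0=0$, by (A1). For $t_0>0$, the interior condition gives a measure $\sigma\ge\varepsilon\vol$, for some $\varepsilon>0$, with $\int H(t_0,\cdot)\,d\sigma=F(t_0)$. It also implies that the $H_i(t_0,\cdot)$ are linearly independent, so $\Gamma(t_0,\sigma)$ is invertible. For $t$ near $t_0$, set
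\[
c(t)=\Gamma(t,\sigma)^{-1}\Big(F(t)-\int H(t,\cdot)\,d\sigma\Big),\qquad\sigma_t=(1+c(t)\cdot H)\,\sigma .
\]
Then $c\in H^1$, $c(t_0)=0$, and $\sigma_t$ has moments $F(t)$. By \eqref{eq:ops}, we may take the path $\cos^2\chi(t)\,\rho_t+\sin^2\chi(t)\,\sigma_t$, where $\chi$ is smooth, supported close to $t_0$, and $\chi(t_0)=1$.

Now let $X_T=H^1_0((0,T);\R^d)$, with functions extended by zero, and let $X=\bigcup_{T<1}X_T$. For $f\in X$ put $V(f)=\WFR^{H,F+f}_{1/2}(\rho_0,\rho_1)^2$. The function $V$ is convex and nonnegative. For $f\in X_T$, the path
\[
\big(1+\Gamma(t,\tilde\rho_t)^{-1}f(t)\cdot H\big)\,\tilde\rho_t
\]
has moments $F+f$. Its energy is uniformly bounded when $\|f\|_{H^1}$ is small. Thus $V$ is bounded near $0$ in each $X_T$, and its directional derivative at $0$ is finite and sublinear on $X$.

The Hahn--Banach theorem gives a linear functional $\Lambda\le V-V(0)$ on $X$. It is bounded above on a ball of each $X_T$, hence continuous there. So $\Lambda(f)=-\int g\cdot\dot f\,dt$ on $X_T$, with $g\in L^2(0,T)$ unique up to a constant. Matching the constants, we obtain $g\in L^2_{\rm loc}([0,1))$ with
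\[
V(f)+\int g\cdot\dot f\,dt\ge V(0)\qquad(f\in X).
\]
Given $P'$, take $f(t)=\int\hH(t,q(t))\,dP'-F(t)$, which lies in $X_T$. Concatenating the paths induced by $P'$ on $[0,T]$ and by $P$ on $[T,1]$ shows that $V(f)\le\int K_0^T\,dP'+\int K_T^1\,dP$. Since $V(0)=\int K_0^1\,dP$, the lemma follows.
\end{proof}

\subsection{Construction of the potential}
Fix this $g$ and an optimal plan $P$. To a curve $q$ associate its radial momentum
\[
E(t)=\tfrac12r\dot r+g\cdot\hH(t,q).
\]
For a positive $C^1$ function $w(t)$, the Lagrangian of $wq$ equals $w^2L+2w\dot wE+\frac12\dot w^2r^2$. Hence, for $\chi\in C^1([0,T])$,
\begin{equation}\label{eq:radial}
A_0^T\big(\sqrt{1-\varepsilon\chi}\;q\big)=A_0^T(q)-\varepsilon\int_0^T(\chi L+\dot\chi E)\,dt+O(\varepsilon^2\sup r^2).
\end{equation}

\begin{lemma}\label{lem:E}
For $P$-a.e.\ curve, $E$ has a locally absolutely continuous representative on $[0,1)$ with $\dot E=L$. This representative vanishes wherever $r$ does.
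\end{lemma}

\begin{proof}
Let $\chi\in C^1_c(0,T)$. Apply the dilation in \eqref{eq:radial} to the curves in an arbitrary Borel set, with either sign of $\varepsilon$. Lemma \ref{lem:mult} gives $\int(\chi L+\dot\chi E)\,dt=0$ for $P$-a.e.\ curve. Using countably many $T$ and $\chi$ proves the first claim.

Next, $|E|\lesssim r(|\dot r|+|g|r)$ a.e., and the factor in parentheses is locally in $L^2$. If $E(t_0)\neq0$, it follows that $1/r$ is square integrable near $t_0$. This is impossible if $r(t_0)=0$, because then $r(t)^2=O(|t-t_0|)$.
\end{proof}

For $0\le t<1$, let $S_t\subset M\times\R$ be the support of the image of $r(t)^2P$ under $q\mapsto(x(t),E(t)/r(t)^2)$. Put
\[
\Sigma_t=\{((x,r),ar^2):(x,a)\in S_t,\ r>0\}\cup\{(o,0)\}\subset\Cone\times\R .
\]
For each $t$ we have $(q(t),E(t))\in\Sigma_t$ for $P$-a.e.\ $q$. The next lemma takes the place of cyclical monotonicity. Its proof inserts a new trajectory and takes the necessary mass from existing ones.

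\begin{lemma}\label{lem:insert}
Let $0<T<1$ and let $z$ be a curve on $[0,T]$. If $(z(0),e_0)\in\Sigma_0$ and $(z(T),e_1)\in\Sigma_T$, then $e_1-e_0\le A_0^T(z)$.
\end{lemma}

\begin{proof}
Write $z(0)=(x_0,r_0)$ and $z(T)=(x_1,r_1)$. If $r_0>0$, choose a small neighborhood $U_0$ of $(x_0,e_0/r_0^2)$. Let $u_0(q)$ be the multiple of the indicator of
\[
\{q:\ r(0)>0,\ (x(0),E(0)/r(0)^2)\in U_0\}
\]
for which $\int u_0\,r(0)^2dP=r_0^2$. If $r_0=0$, let $u_0=0$. Define $U_1$ and $u_1$ in the same way at time $T$.

Translate $z$ in charts near its two ends, using cutoffs in time and leaving an end at $o$ unchanged. This gives curves from $(x_0',r_0)$ to $(x_1',r_1)$ whose actions tend to $A_0^T(z)$ as $x_i'\to x_i$. Choose $x_0'$ and $x_1'$ independently, with laws proportional to $x(0)_*(u_0r(0)^2P)$ and $x(T)_*(u_1r(T)^2P)$. The law $Z$ of the resulting curve is a plan which induces exactly these two measures at times $0$ and $T$.

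Let $\chi_q(t)=(1-t/T)u_0(q)+(t/T)u_1(q)$, and let $P_\varepsilon$ be the image of $P$ under $q\mapsto\sqrt{1-\varepsilon\chi_q}\,q|_{[0,T]}$. For small $\varepsilon>0$, the plan $P_\varepsilon+\varepsilon Z$ is a competitor in Lemma \ref{lem:mult}. Using \eqref{eq:radial} and $\dot E=L$, and letting $\varepsilon\downarrow0$, we get
\[
\int A_0^T\,dZ\ge\int\big(u_1E(T)-u_0E(0)\big)\,dP .
\]
As $U_0$ and $U_1$ shrink, the two sides converge to $A_0^T(z)$ and $e_1-e_0$.
\end{proof}

For $0\le t<1$ and $y\in\Cone$, define
\[
\hP(t,y)=\inf\{e+A_0^t(z):\ (z(0),e)\in\Sigma_0,\ z(t)=y\}.
\]
Lemma \ref{lem:insert} gives $\hP(t,o)=0$. By homogeneity, $\hP(t,(x,r))=r^2\Phi(t,x)$ for a function $\Phi$. Concatenation shows that every curve $z$ satisfies
\begin{equation}\label{eq:dom}
\hP(t,z(t))\le\hP(s,z(s))+A_s^t(z),\qquad0\le s<t<1 .
\end{equation}
Apply this to radial curves starting or ending at $o$. It follows that $\Phi$ is locally bounded on $(0,1)\times M$, and that $\Phi(0,\cdot)$ takes values in $(-\infty,\infty]$.

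For $P$-a.e.\ $q$, the function $\hP(t,q(t))-E(t)$ is nonincreasing, by \eqref{eq:dom} and Lemma \ref{lem:E}. It is nonpositive at $t=0$ by definition. It is nonnegative at every rational $t\in(0,1)$ by Lemma \ref{lem:insert}. Consequently
\begin{equation}\label{eq:cal}
\hP(t,q(t))=E(t)=E(0)+A_0^t(q)\qquad\text{for all }0\le t<1 .
\end{equation}
We call a curve \emph{calibrated} if it satisfies \eqref{eq:cal} and is not constantly $o$. Positive dilates of calibrated curves are calibrated. The constant curve $o$ contributes nothing to a plan, and we discard it.

\subsection{Calibrated curves}
By \eqref{eq:dom} and \eqref{eq:cal}, a calibrated curve minimizes $A_s^t$ among curves with the same endpoints. Its momentum is $p=\dot q+\nabla(g\cdot\hH)$.

\begin{lemma}\label{lem:cal}
Let $q$ be calibrated.
\begin{enumerate}
\item We have $r>0$ on $(0,1)$.
\item On $(0,1)$, and on $[0,1)$ if $r(0)>0$, the momentum is locally absolutely continuous and
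\begin{equation}\label{eq:ham}
\dot q=p-\nabla(g\cdot\hH),\qquad\frac{Dp}{dt}=\nabla^2(g\cdot\hH)\,\dot q+\nabla(g\cdot\partial_t\hH).
\end{equation}
On compact subintervals of $(0,1)$ we have $|p|\lesssim r$.
\item For $0<t<1$, in a chart of $\Cone$ around $q(t)$,
\begin{equation}\label{eq:taylor}
\hP(t,q(t)+h)=E(t)+\langle p(t),h\rangle+O(|h|^2).
\end{equation}
The error is locally uniform in $t$, but may depend on $q$. If $r(0)>0$, then \eqref{eq:taylor} holds at $t=0$ with $\ge$ in place of $=$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[t-\varepsilon,t+\varepsilon]$ lie in a fixed compact subinterval of $(0,1)$. Put $R=\sup_Ir$ and $v=\|\dot q\|_{L^2(I)}$. Since $\Phi$ is locally bounded, \eqref{eq:cal} bounds the action on $I$ by a multiple of $R^2$. By \eqref{eq:basic}, $v^2\lesssim R^2+Rv$, so $v\lesssim R\le r(t)+\sqrt\varepsilon\,v$. For a small $\varepsilon$ independent of $q$, this gives
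\begin{equation}\label{eq:harnack}
v+R\lesssim r(t).
\end{equation}
Hence $\{r=0\}$ is both open and closed in $(0,1)$, which proves (1).

In a chart away from $o$, the derivative of $L$ with respect to velocity is $p\in L^2$, and its derivative with respect to position is in $L^1$. The du Bois-Reymond lemma yields absolute continuity of $p$ and the Euler--Lagrange equation, which is \eqref{eq:ham}. By \eqref{eq:growth} and \eqref{eq:harnack}, both $\|p\|_{L^2(I)}$ and $\|Dp/dt\|_{L^1(I)}$ are $\lesssim r(t)$. This proves (2).

For (3), let $\chi$ decrease linearly from $1$ to $0$ on a short interval $[t,t+\varepsilon]$. In the chart, the second derivatives of $L$ near $(q,\dot q)$ are bounded by a multiple of the integrable function $1+|\dot q|^2+|g|^2$. Therefore
\[
A_t^{t+\varepsilon}(q+\chi h)=A_t^{t+\varepsilon}(q)-\langle p(t),h\rangle+O(|h|^2).
\]
Applying \eqref{eq:dom} to $q+\chi h$ gives the inequality $\ge$ in \eqref{eq:taylor}. For $t>0$, the same argument on $[t-\varepsilon,t]$ gives $\le$.
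\end{proof}

Away from $o$, system \eqref{eq:ham} is locally Lipschitz in $(q,p)$, with constant bounded by a multiple of $1+|g|^2\in L^1_{\rm loc}$. Its solutions are thus unique and depend in a locally Lipschitz way on their data. By \eqref{eq:taylor}, $p(t)=\nabla\hP(t,q(t))$ for $0<t<1$. In particular,
\begin{equation}\label{eq:nocross}
\text{calibrated curves with the same $x(t)$ at some $t\in(0,1)$ are dilates of each other.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Let $P$ be an optimal plan inducing the path, and let $q$ be calibrated. For a.e.\ $t$, both $q$ and $E$ are differentiable at $t$, with $\dot E=L$ and $\dot q=p-\nabla(g\cdot\hH)$. At such a time, \eqref{eq:taylor} and the continuity of $p$ show that $\hP$ is jointly differentiable at $(t,q(t))$, with $\nabla\hP=p$ and
\[
\partial_t\hP=L-\langle p,\dot q\rangle=-\tfrac12|\dot q|^2+g\cdot\partial_t\hH .
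\]
The identity $\dot q=\nabla(\hP-g\cdot\hH)$ reads $\dot x=\nabla(\Phi-\bar\Phi)$ and $\dot r=2r(\Phi-\bar\Phi)$. This gives \eqref{eq:geo1}. Dividing the last display by $r^2$ gives \eqref{eq:geo2}.

Now let $F$ be smooth. Along a calibrated curve, consider $\xi(t)=(x,\Phi,\nabla\Phi)$ evaluated at $(t,x(t))$; this is $(q,p)$ modulo dilation. By Lemma \ref{lem:cal}, locally in time $\xi$ stays in a compact set independent of $q$. By \eqref{eq:ham} and homogeneity, $\dot\xi$ and $\dot r/r$ are polynomials of degree at most two in $g$, with coefficients smooth in $(t,\xi)$.

Consider the class of functions $t\mapsto\int r^2\psi(t,\xi)\,dP$ with $\psi$ smooth. They are locally absolutely continuous on $(0,1)$, and the derivative of each is a polynomial in $g$ with coefficients in the class. Differentiating the constraint gives
\[
G_{\rho_t}\,g(t)=\int r^2\big(\partial_tH+\nabla H\cdot\nabla\Phi+4H\Phi\big)\,dP-\dot F(t)\qquad\text{for a.e. }t .
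\]
The integral and the entries of $G_{\rho_t}$ belong to the class. Suppose that all members of the class are $C^k$ on the set where $G_{\rho_t}$ is invertible. Then $g$ is $C^k$ there, so all members are $C^{k+1}$. Induction from $k=0$ completes the proof.
\end{proof}

\section{Uniqueness of minimizers and the Monge formulation}

Consider a Borel family of curves $t\mapsto(\varphi_t(x),f_t(x))$ in $\Cone$, starting at $(x,1)$. Its energy is
\begin{equation}\label{eq:lag}
\frac12\int_0^1\!\!\int_M\big(f_t^2|\partial_t\varphi_t|^2+4\delta^2|\partial_tf_t|^2\big)\,d\rho_0\,dt .
\end{equation}
We call the family \emph{admissible} if the path $(\varphi_t)_*(f_t^2\rho_0)$ satisfies the constraint and ends at $\rho_1$.

\subsection{Existence of optimal maps}

\begin{theorem}[Optimal maps]\label{thm:map}
Assume (A1), (A2) and $\rho_0\ll\vol$. Then the minimal energy path is unique. There is an admissible family with energy $\WFR_\delta^{H,F}(\rho_0,\rho_1)^2$, unique up to a $\rho_0$-null set, and $\rho_t=(\varphi_t)_*(f_t^2\rho_0)$. For $t<1$ we have $f_t>0$, the map $\varphi_t$ is injective on a set of full $\rho_0$-measure, and $\rho_t\ll\vol$.
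\end{theorem}

Hypothesis (A2) cannot be dropped: even without constraints, mass is never transported farther than $\pi\delta$ \cite{LMS18}. We first show that it prevents creation of mass from nothing. This includes mass which would appear and disappear again only to satisfy the constraint.

\begin{lemma}\label{lem:nocreate}
Under (A1) and (A2), every calibrated curve has $r(0)>0$.
\end{lemma}

\begin{proof}
The projection of $S_0$ to $M$ is dense in $\supp\rho_0$. By compactness, there are finitely many $(x_i,a_i)\in S_0$ and a number $\theta_0<\pi/2$ such that every $x\in M$ is at distance $\theta\le\theta_0$ from some $x_i$. The geodesic of $\Cone$ from $(x_i,\cos\theta)$ to $(x,1)$ has length $\sin\theta$ and stays in $\{r\le1\}$. Traversing it in time $t$ and using \eqref{eq:basic}, we obtain
\[
\sup_x\Phi(t,x)\le\frac{\sin^2\theta_0}{2t}+O(t^{-1/2})\qquad(t\downarrow0).
\]
Suppose that $q$ is calibrated with $r(0)=0$. Then $\sup_{[0,t]}r\le\sqrt t\,\|\dot q\|_{L^2(0,t)}$, so \eqref{eq:basic} and \eqref{eq:cal} give
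\[
r(t)^2\Phi(t,x(t))=A_0^t(q)\ge\big(\tfrac12-O(\sqrt t)\big)\|\dot q\|_{L^2(0,t)}^2\ge\big(\tfrac12-O(\sqrt t)\big)\frac{r(t)^2}{t}.
\]
Since $r(t)>0$, the two bounds are incompatible for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:map}]
Let $P$ be an optimal plan. By Lemma \ref{lem:nocreate}, we can replace it by the image of $r(0)^2P$ under $q\mapsto q/r(0)$, without changing the induced path or the energy. For this \emph{normalized} plan, $r(0)=1$ and $x(0)$ has law $\rho_0$.

For a calibrated curve starting at $(x,1)$, the radial component of $p(0)$ is $2E(0)=2\Phi(0,x)$. By Lemma \ref{lem:cal}(3), its component $b$ along $M$ satisfies, in a chart and for some integer $k$,
\[
|b|,\,|\Phi(0,x)|\le k,\qquad\Phi(0,x+h)\ge\Phi(0,x)+b\cdot h-k|h|^2\quad\text{for }|h|\le1/k .
\]
Fix $k$ and a ball of diameter $1/k$. Take the supremum of these paraboloids over all such pairs $(x,b)$ with $x$ in the ball. On the ball, it is a finite semiconvex function lying below $\Phi(0,\cdot)$, and it has $b$ as a subgradient at $x$. Such a function is differentiable almost everywhere.

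Taking a countable union over charts, balls and $k$, we find that $x$ determines $p(0)$ outside a $\vol$-null set. Uniqueness for \eqref{eq:ham} then shows that $x$ determines the whole curve. Since $\rho_0\ll\vol$, the plan $P$ is the image of $\rho_0$ under a Borel map $x\mapsto(\varphi_\cdot(x),f_\cdot(x))$.

The average of two normalized optimal plans is again such a plan, so it is concentrated on a graph. The two plans therefore coincide. This proves both uniqueness statements.

Fix $0<t<1$. Positivity of $f_t$ follows from Lemma \ref{lem:cal}, and injectivity of $\varphi_t$ follows from \eqref{eq:nocross}. By \eqref{eq:taylor}, each point $y=\varphi_t(x)$ belongs, for some chart and some $k$, to the set $Y_k$ of points where
\[
|\Phi(t,y+h)-\Phi(t,y)-d\Phi(t,y)h|\le k|h|^2\qquad\text{for }|h|\le1/k .
\]
Let $y,y'\in Y_k$ with $s=|y-y'|\le1/(2k)$. The two affine approximations differ by at most $5ks^2$ on the ball of radius $s$ about $y$, so their slopes differ by at most $5ks$. Thus $(\Phi,\nabla\Phi)(t,\cdot)$ is locally Lipschitz on $Y_k$.

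The point $x$ is recovered by solving \eqref{eq:ham} backwards from $q=(y,1)$ and $p=\nabla\hP(t,q)$. Hence $\varphi_t^{-1}$ is locally Lipschitz on each of countably many sets covering its domain, and it maps null sets to null sets. It follows that $\rho_t\ll\vol$.
\end{proof}

\begin{corollary}[Time-independent constraints]\label{cor:auto}
Let $H:M\to\R^d$ be any smooth function, and suppose that $\int H\,d\rho_0=\int H\,d\rho_1=C$. If $\rho_0\ll\vol$ has full support, the conclusions of Theorem \ref{thm:map} hold with $F\equiv C$. If $M$ and $H$ are real analytic, the multiplier can be taken smooth on $(0,1)$.
\end{corollary}

\begin{proof}
After deleting redundant constraints, the $H_i$ are linearly independent, so $\int HH^\top d\rho_0$ is invertible. The measures $(1+c\cdot H)\rho_0$ with $c$ small show that $C$ is interior to the moment cone. The path $\cos^2(\pi t/2)\rho_0+\sin^2(\pi t/2)\rho_1$ is admissible and has finite energy. So (A1) and (A2) hold. In the analytic case, each nonzero combination of the $H_i$ vanishes only on a null set. Since $0\ne\rho_t\ll\vol$, the matrix $G_{\rho_t}$ is invertible, and Theorem \ref{thm:geo} applies.
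\end{proof}

\subsection{The smooth Monge formulation}
Let the constraint be time-independent, and let $\rho_0,\rho_1$ be smooth positive densities satisfying it. In \cite[Section 3.3]{BCNN}, the Monge distance $\mathrm M\text{-}\WFR^{H,C}_\delta(\rho_0,\rho_1)$ is the $L^2$ geodesic distance, within the constrained automorphisms of the cone, from the identity to the fiber over $\rho_1$. We normalize the $L^2$ metric so that the projection to densities is a Riemannian submersion. The square of the Monge distance is then the infimum of \eqref{eq:lag} over smooth admissible families with $\varphi_t\in\operatorname{Diff}(M)$ and $f_t>0$.

\begin{theorem}[Equality of the two formulations]\label{thm:monge}
In this setting, $\mathrm M\text{-}\WFR^{H,C}_\delta(\rho_0,\rho_1)=\WFR^{H,C}_\delta(\rho_0,\rho_1)$.
\end{theorem}

\begin{proof}
Admissible families are plans, which gives the inequality $\ge$. For the converse, assume as above that the $H_i$ are independent, and fix $\eta\in(0,1)$. Reparametrize a minimal energy path so that it is constant near $t=0$ and $t=1$, increasing its energy by a factor of at most $1+\eta$. Call the result $\mu$.

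Choose smooth vector fields $X_1,\dots,X_k$ spanning every tangent space, and let $\psi_s$ be the time-one flow of $\sum s_iX_i$. For small $s$, each map $s\mapsto\psi_s(x)$ is a submersion. Average the push-forwards $(\psi_s)_*\mu$ against a smooth probability density supported in $|s|<\varepsilon$, and mollify in time at scale $\varepsilon$. This gives a smooth solution $\mu^\varepsilon$ of the continuity equation.

Since $\psi_s\to\mathrm{id}$ smoothly, convexity gives $D(\mu^\varepsilon)\le(1+o(1))D(\mu)$, and the endpoint densities $\rho_i^\varepsilon$ converge uniformly to $\rho_i$. The defect $e^\varepsilon(t)=\int H\,d\rho^\varepsilon_t-C$ is an average of time translates of $\int(H\circ\psi_s-H)\,d\rho_t$. It therefore tends to $0$ in $H^1(0,1)$.

Let $\bar\rho_t=(1-t)\rho_0+t\rho_1$ and $\Gamma=\int HH^\top d\vol$. Define
\begin{align*}
c^\varepsilon(t)&=\Gamma^{-1}\big((1-t)e^\varepsilon(0)+te^\varepsilon(1)-e^\varepsilon(t)\big),\\
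\sigma_t^\varepsilon&=\eta\bar\rho_t+(1-\eta)\big[(1-t)(\rho_0-\rho_0^\varepsilon)+t(\rho_1-\rho_1^\varepsilon)+(c^\varepsilon(t)\cdot H)\vol\big].
\end{align*}
Then $\sigma^\varepsilon\to\eta\bar\rho$ in $H^1((0,1);C(M))$. For small $\varepsilon$, the path
\[
(\rho,\omega,\zeta)=(1-\eta)\mu^\varepsilon+(\sigma^\varepsilon,0,\partial_t\sigma^\varepsilon)
\]
is smooth and strictly positive. It joins $\rho_0$ to $\rho_1$ and satisfies the constraint exactly. By subadditivity, its energy is at most $D(\mu)+\eta D(\bar\rho,0,\partial_t\bar\rho)+o(1)$.

Solving $\partial_t\varphi=(\omega/\rho)\circ\varphi$ and $\partial_tf=\frac12f\cdot(\zeta/\rho)\circ\varphi$ produces a smooth admissible family with the same energy. Let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

\section{Geodesics between convex bodies}

In this section $M=S^{n-1}$ with $n\ge2$, $H(x)=x$ and $F=0$. Convex bodies and polytopes have nonempty interior. By Minkowski's theorem \cite[Section 8.2]{Sch}, taking area measures identifies convex bodies, up to translation, with the measures that have zero first moment and are not concentrated on a great subsphere. Polytopes correspond to finitely supported measures, and facets to atoms.

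The support of an area measure meets every open hemisphere. The moment cone is $\R^n$, and the path $(1-t)^2\rho_0+t^2\rho_1$ is admissible with finite energy. So any two convex bodies satisfy (A1), and they satisfy (A2) if $\delta\ge1/2$. Theorem \ref{thm:map} therefore gives the following.

\begin{corollary}
Let $\delta\ge1/2$. A convex body with absolutely continuous area measure is joined to every convex body by a unique geodesic, and this geodesic consists of convex bodies.
\end{corollary}

Polytopes are at the opposite extreme.

\begin{theorem}[Polytopes]\label{thm:poly}
Let $\delta=1/2$, and let $\rho$ be any minimal energy path between the area measures of two polytopes. There are finitely many real analytic curves $q_1,\dots,q_N:[0,1]\to\R^n\setminus\{0\}$ such that
\[
\rho_t=\sum_{k=1}^N|q_k(t)|^2\,\delta_{q_k(t)/|q_k(t)|}.
\]
The $N$ atoms are distinct for $0<t<1$. For all but finitely many $t\in(0,1)$, the measure $\rho_t$ is the area measure of a polytope with $N$ facets. If $n=2$, there are no exceptions.
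\end{theorem}

The main step is to show that the action is convex, however far apart the two bodies are. Sections \ref{sec:red} and \ref{sec:conv} apply to any two convex bodies.

\subsection{Reduction to unit surface area}\label{sec:red}
Here $\Cone=\R^n$ and $\hH(q)=|q|q$. For a unit vector $e$, put $x=q/|q|$ and $c=e\cdot x$. Then
\[
|\nabla(e\cdot\hH)|^2=(1+3c^2)|q|^2,\qquad\nabla^2(e\cdot\hH)=c(I-xx^\top)+ex^\top+xe^\top .
\]
The eigenvalues of this Hessian are $\frac12(3c\pm\sqrt{4-3c^2})$ and, with multiplicity $n-2$, $c$. They lie in $[-2,2]$, and the largest is the one with the plus sign.

Let $P$ be an optimal plan. By Lemma \ref{lem:nocreate}, applied in both directions of time, almost every curve avoids $0$ on $[0,1]$. We retain only the calibrated curves which do. The mass $m(t)=\int|q|^2dP$ is positive, and $G_{\rho_t}\ge m(t)I$. So $g$ is smooth on $(0,1)$, and \eqref{eq:ham} becomes
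\[
\ddot q=-\nabla(\dot g\cdot\hH)(q).
\]
The bound in Lemma \ref{lem:cal}(2) justifies differentiating under $\int dP$. Since $\int\hH\,dP\equiv0$, we find that $\int|\dot q|^2dP$ is constant and that $\ddot m=2\int|\dot q|^2dP$. Also $\dot m^2\le4m\int|\dot q|^2dP$, by the Cauchy--Schwarz inequality. Hence $m=|w|^2$ for an affine map $w:[0,1]\to\mathbb C\setminus\{0\}$ with $|\dot w|^2=\int|\dot q|^2dP$.

Comparison with the path $(1-t)^2\rho_0+t^2\rho_1$ gives $|w(1)-w(0)|^2\le|w(0)|^2+|w(1)|^2$. The angle $\Theta$ swept out by $w$ therefore satisfies
\[
\Theta\le\pi/2 .
\]
If $\Theta=0$, equality holds in the Cauchy--Schwarz inequality. Then $\rho_t=m(t)\rho_0/m(0)$, and Theorem \ref{thm:poly} is immediate. We assume $\Theta>0$ from now on.

Let $R=|w|$, and let $\theta\in[0,\Theta]$ be the angle swept out by time $t$. Then $J=R^2\dot\theta$ is a positive constant and $\ddot R=J^2/R^3$. Primes will denote derivatives in $\theta$. Set
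\[
u=\frac qR,\qquad\lambda=\frac{R^4\dot g}{J^2},\qquad W(\theta,v)=\frac12|v|^2+\lambda(\theta)\cdot\hH(v),\qquad B_a^b(v)=\int_a^b\Big(\frac12|v'|^2-W\Big)d\theta .
\]
Direct substitution gives
\begin{equation}\label{eq:u}
u''=-\nabla W(\theta,u),\qquad\int|u|^2dP=\int|u'|^2dP=1,\qquad\int\hH(u)\,dP=0 .
\end{equation}
For any curve $v$, the action of $Rv$ equals $JB(v)$ plus the increment of $g\cdot\hH(Rv)+\frac12R\dot R|v|^2$. Accordingly, define the $2$-homogeneous function
\[
\Psi(\theta,v)=J^{-1}\big(\hP(t,Rv)-g\cdot\hH(Rv)-\tfrac12R\dot R|v|^2\big).
\]
For $0<a<b<\Theta$, every curve $v$ and every curve $u$ of the plan, \eqref{eq:dom} and \eqref{eq:cal} become
\begin{equation}\label{eq:dom2}
\Psi(b,v(b))\le\Psi(a,v(a))+B_a^b(v),\qquad\Psi(\theta,u(\theta))=\tfrac12u\cdot u'.
\end{equation}
The inequality is an equality when $v=u$.

\subsection{Convexity of the action}\label{sec:conv}
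Put $\ell(\theta)=2|\lambda(\theta)|$. The function $W(\theta,\cdot)$ is $C^{1,1}$ on $\R^n$, with
\begin{equation}\label{eq:hess}
(1-\ell)I\le\nabla^2W\le(1+\ell)I .
\end{equation}
On an interval of length $\pi/2$, convexity of $B$ would follow from $\ell\le3$. The constraint alone gives only $\ell\le4$. We use that bound to control the velocities, and then use the velocities to improve it.

\begin{lemma}\label{lem:ell}
For $0<\theta<\Theta$, let $\tau=\min(\theta,\Theta-\theta)$ and $\kappa=\cos2\tau\in[0,1)$. Then
\[
\ell(\theta)^2\le16\,\frac{5-3\kappa}{11-9\kappa}\le16 .
\]
\end{lemma}

\begin{proof}
\emph{A first bound.} Write $\lambda(\theta)=|\lambda|e$ with $|e|=1$, and set
\[
c=\frac{e\cdot u}{|u|},\qquad\sigma^2=\int c^2|u|^2dP,\qquad\bar c=\int c\,|u'|^2dP .
\]
Differentiate $\int e\cdot\hH(u)\,dP=0$ twice, with $e$ fixed. By \eqref{eq:u},
\[
|\lambda|(1+3\sigma^2)=\int\nabla^2(e\cdot\hH)[u',u']\,dP .
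\]
Bound the Hessian by its largest eigenvalue, which is concave in $c$. Jensen's inequality for the probability measure $|u'|^2P$ then gives
\begin{equation}\label{eq:ell1}
\ell\,(1+3\sigma^2)\le3\bar c+\sqrt{4-3\bar c^2}\le4 .
\end{equation}
In particular, $\nabla^2W\ge-3I$ at all times.

\emph{A velocity bound.} Let $0<s<\tau$. On $[\theta-s,\theta+s]$, put
\[
\chi(\theta+a)=\frac{\sinh\big(\sqrt3(s-|a|)\big)}{\sinh(\sqrt3s)}.
\]
The integral of $\chi'^2+3\chi^2$ over either half of the interval is $\nu=\sqrt3\coth(\sqrt3s)$. Given $y\in\R^n$, let $v=u+\chi y$ on the first half and $v=\chi\,(u(\theta)+y)$ on the second. This curve ends at $0$. By \eqref{eq:dom2}, the equation for $u$ and the bound $\nabla^2W\ge-3I$, we have at time $\theta$
\[
0\le\tfrac12u\cdot u'+u'\cdot y+\tfrac\nu2|y|^2+\tfrac\nu2|u+y|^2 .
\]
The choice $y=-u/2-u'/(2\nu)$ gives $|u'|\le\nu|u|$. Now let $s\uparrow\tau$.

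The function $(\tan\tau-\tau)/\tau^3$ is increasing, and it is less than $1/2$ at $\pi/4$. Since $\tau\le\pi/4$, we get $\tan\tau\le\tau+\tau^3/2\le\sinh(\sqrt3\tau)/\sqrt3$. Therefore
\[
\nu^2-1=2+\frac{3}{\sinh^2(\sqrt3\tau)}\le S:=2+\cot^2\tau=\frac{3-\kappa}{1-\kappa}.
\]

\emph{The improved bound.} The constraint says that $\int c|u|^2dP=0$. Together with \eqref{eq:u}, this gives
\[
\bar c^2=\Big(\int c\,(|u'|^2-|u|^2)\,dP\Big)^2\le\sigma^2\Big(\int\frac{|u'|^4}{|u|^2}\,dP-1\Big)\le\sigma^2S .
\]
Put $\beta=1+8/S=(11-9\kappa)/(3-\kappa)$. By the Cauchy--Schwarz inequality,
\[
\big(3\bar c+\sqrt{4-3\bar c^2}\big)^2\le\Big(1+\frac3\beta\Big)\big(4+3(\beta-1)\bar c^2\big)\le4\Big(1+\frac3\beta\Big)(1+6\sigma^2).
\]
As $1+6\sigma^2\le(1+3\sigma^2)^2$, inequality \eqref{eq:ell1} yields $\ell^2\le4(1+3/\beta)$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:convex}
There is $\varepsilon>0$ such that, for all $y\in H^1_0((0,\Theta);\R^n)$,
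\begin{equation}\label{eq:poinc}
\int_0^\Theta\big(|y'|^2-(1+\ell)|y|^2\big)\,d\theta\ge\varepsilon\int_0^\Theta|y'|^2d\theta .
\end{equation}
Consequently $B=B_0^\Theta$ is uniformly convex on curves with fixed endpoints.
\end{proposition}

\begin{proof}
Let $\Pi(\kappa)=2.75+0.7\kappa^2+0.55\kappa^4$. All decimals in this proof are exact. Expanding, we find
\begin{multline*}
\frac{(11-9\kappa)\Pi^2-16(5-3\kappa)}{1-\kappa}=3.1875-16.875\kappa+25.475\kappa^2-9.175\kappa^3+29.49\kappa^4\\
-2.145\kappa^5+6.325\kappa^6-0.605\kappa^7+2.7225\kappa^8 .
\end{multline*}
On $[0,1]$, the right side is at least $(3.1-17\kappa+24\kappa^2)+\kappa^2(1-5\kappa)^2$. This is positive, because $17^2<4\cdot3.1\cdot24$. Lemma \ref{lem:ell} thus gives $\ell<\Pi(\kappa)$.

For $0<\tau\le\pi/4$, define
\[
\phi(\tau)=\frac{\kappa(3+\kappa^2)\sin2\tau}{24},\qquad Y(\tau)=2\cot2\tau-\phi(\tau)\ge0 .
\]
Differentiation gives $\phi'+4\phi\cot2\tau=-\frac14+\frac34\kappa^2+\frac12\kappa^4$. Moreover $\phi^2\le\kappa^2(1-\kappa^2)/20$. Hence
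\[
-Y'-Y^2=\tfrac{15}4+\tfrac34\kappa^2+\tfrac12\kappa^4-\phi^2\ge1+\Pi(\kappa)>1+\ell .
\]
On $[0,\Theta/2]$ we have $\tau=\theta$. Integrating by parts, and using $|y(\theta)|^2=o(\theta)$ at $0$, we obtain
\[
0\le\int_0^{\Theta/2}|y'-Yy|^2=\int_0^{\Theta/2}\big(|y'|^2+(Y'+Y^2)|y|^2\big)-Y(\Theta/2)\,|y(\Theta/2)|^2 .
\]
The other half of the interval is symmetric. So the left side of \eqref{eq:poinc} is positive for every $y\ne0$. Since $\ell$ is bounded, this quadratic form is a compact perturbation of $\int|y'|^2$, and \eqref{eq:poinc} follows. Uniform convexity follows from \eqref{eq:hess}.
\end{proof}

\subsection{Finiteness of the number of facets}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $x_i$ and $y_j$ be the facet normals of the two polytopes. After removing a null set, every curve $u$ of the plan runs from some ray $\R_+x_i$ to some ray $\R_+y_j$. Every such ray is used. Since $\ell\le4$, the field $\nabla W$ is globally Lipschitz, and each $u$ is $C^1$ on $[0,\Theta]$.

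Let $u,\tilde u$ be curves of the plan, and let $v$ be any curve from $s_0u(0)$ to $s_1\tilde u(\Theta)$, with $s_0,s_1\ge0$. Apply \eqref{eq:dom2} on $[a,b]$ to $v$, corrected by an affine function so that it runs from $s_0u(a)$ to $s_1\tilde u(b)$. Letting $a\downarrow0$ and $b\uparrow\Theta$ gives
\begin{equation}\label{eq:ends}
B(v)\ge\tfrac12s_1^2\,(\tilde u\cdot\tilde u')(\Theta)-\tfrac12s_0^2\,(u\cdot u')(0).
\end{equation}
Equality holds when $v=u=\tilde u$.

Let $a_i$ be the infimum of $(u\cdot u'/|u|^2)(0)$ over the curves starting on $\R_+x_i$. Let $b_j$ be the supremum of $(u\cdot u'/|u|^2)(\Theta)$ over those ending on $\R_+y_j$. These numbers are finite, by \eqref{eq:ends} with $s_1=0$ or $s_0=0$. For every curve $v$ from the closed ray $\R_+x_i$ to the closed ray $\R_+y_j$, we then have
\[
\Delta_{ij}(v):=B(v)+\tfrac12a_i|v(0)|^2-\tfrac12b_j|v(\Theta)|^2\ge0 .
\]
Curves of the plan also satisfy the opposite inequality, so $\Delta_{ij}$ vanishes on them.

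\emph{A nonzero curve $v$ with $\Delta_{ij}(v)=0$ never vanishes.} Such a curve minimizes $B$ with fixed endpoints, so it solves $v''=-\nabla W$. Suppose that $v(\Theta)=0$. Then $v'(\Theta)\ne0$, by uniqueness for this equation. The normals meet every open hemisphere, so $v'(\Theta)\cdot y_k<0$ for some $k$. For small $\varepsilon>0$,
\[
\Delta_{ik}(v+\varepsilon\theta y_k)=\varepsilon\Theta\,v'(\Theta)\cdot y_k+O(\varepsilon^2)<0,
\]
a contradiction. Likewise $v(0)\ne0$. Finally, suppose that $v(\theta_0)=0$ at an interior time. Then $\Delta_{ij}(v1_{[0,\theta_0]})$ and $\Delta_{ij}(v1_{[\theta_0,\Theta]})$ are nonnegative and sum to zero. The curve $v1_{[0,\theta_0]}$ now contradicts the first case.

\emph{There are finitely many such curves up to dilation.} Fix $i$ and $j$. For $s\in[0,1]$, let $v_s$ be the minimizer of $B$ among curves from $(1-s)x_i$ to $sy_j$. By Proposition \ref{prop:convex}, it exists, depends continuously on $s$, and is the only solution of $v''=-\nabla W$ with these endpoints. Every nonzero curve with $\Delta_{ij}=0$ is a dilate of some $v_s$, where $s$ is a zero of the continuous function $h(s)=\Delta_{ij}(v_s)$. By the previous step, $h(0)>0$ and $h(1)>0$.

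Let $h(s_*)=0$. Then $v_{s_*}$ avoids $0$. Away from $0$, the field $\nabla W$ is a linear combination of fixed analytic vector fields, with bounded coefficients depending on $\theta$. Nearby solutions therefore depend analytically on their initial data. By \eqref{eq:hess} and \eqref{eq:poinc}, the linearized equation has no nonzero solution vanishing at both ends. The analytic implicit function theorem shows that $v_s$, and hence $h$, is analytic near $s_*$.

The set of accumulation points of zeros of $h$ is thus open and closed in $[0,1]$. It does not contain $0$, so it is empty. Hence $h$ has finitely many zeros.

\emph{Conclusion.} Merge curves that are dilates of each other, and absorb the weights by dilation. This gives curves $q_1,\dots,q_N$ representing $\rho_t$. Their directions are distinct on $(0,1)$, by \eqref{eq:nocross}. They satisfy
\[
\ddot q_k=-\nabla(\dot g\cdot\hH)(q_k),\qquad\dot g=\Big(\sum_l(|q_l|^2I+3q_lq_l^\top)\Big)^{-1}\sum_l\nabla^2\hH(q_l)[\dot q_l,\dot q_l],
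\]
where the second identity is the constraint differentiated twice. This is an autonomous analytic system on $(\R^n\setminus\{0\})^N$. The $q_k$ are $C^1$ and nonzero on $[0,1]$, so they are analytic there.

The function $\det\sum_kq_kq_k^\top$ is therefore analytic on $[0,1]$. It is nonzero at $t=0$, so it has finitely many zeros. At all other times, Minkowski's theorem applies. If $n=2$, then $N\ge3$, and three distinct directions always span the plane.
\end{proof}

\begin{example}[Degeneration in dimension three]\label{ex:tetra}
Let $\rho_0$ have unit masses at the four points
\[
\big(\pm\tfrac{\sqrt3}2,\,0,\,\tfrac12\big),\qquad\big(0,\,\pm\tfrac{\sqrt3}2,\,-\tfrac12\big),
\]
and let $\rho_1$ be its mirror image in the plane $x_3=0$. Both are area measures of tetrahedra. Each atom of $\rho_0$ has inner product $1/2$ with its own mirror image, and $1/4$ or $-1$ with the other atoms of $\rho_1$. Every plan from $\rho_0$ to $\rho_1$ therefore satisfies
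\[
\int K_0^1\,dP\ge4-\int q(0)\cdot q(1)\,dP\ge4-\frac12\int|q(0)||q(1)|\,dP\ge2 .
\]
Equality holds only if, up to dilation, each atom moves to its mirror image along a segment at constant speed. This motion satisfies the closure constraint, so it is the unique geodesic for $\delta=1/2$.

At $t=1/2$ the measure consists of four atoms on the equator, and it is not the area measure of any compact convex set. Thus convex bodies in $\R^3$ do not form a geodesic space for the constrained metric unless such degenerate measures are added.
\end{example}

\end{document}
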